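\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hl}{H_{2,\mathrm{lin}}}
\newcommand{\Ht}{H_{\mathrm{tail}}}
\newcommand{\iout}{i_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\operatorname{KL}}

\title{The Minimax Budget of Best Arm Identification\\ in Linear Bandits, with the Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-budget best arm identification in a linear bandit with $K$ arms in dimension $d$. The bound of Yang and Tan guarantees error probability $\delta$ with a budget of roughly $32H\log_2 d\cdot\log(K/(d\delta))$, where $H$ bounds their hardness quantity $\Hl$. We show that the minimax budget is
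\[
(2+o(1))\,H\Big(\log K+\log d\cdot\log\frac{\log d}{\delta}\Big)
\]
when $d\to\infty$ and $\delta\to0$ at arbitrary relative rates, $\log K=o(d)$ and $H\ge d$. For all $K$, $d$ and $H$, and all $\delta$ below a universal constant, the formula holds up to universal constant factors once $\log K$ is capped at $d$ and $d$ pulls are added. The upper bound is attained by an algorithm that knows neither $H$ nor $\delta$. It screens the arms with an optimal design and decides from the data when to switch to Successive Rejects. The lower bound holds even for algorithms that know both, and it uses one arm set on which the two terms add.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem, an agent repeatedly selects one of several arms and receives a noisy reward. In \emph{fixed-budget best arm identification}, the agent has $T$ pulls, after which it must name the arm of largest mean. For independent arms, the classical algorithms are Successive Rejects \cite{ABM} and Sequential Halving \cite{KKS}. Their error exponents have the best possible worst-case order \cite{CL}.

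In a linear bandit, the means of the $K$ arms are linear functions of known vectors in $\R^d$, and $K$ may be far larger than $d$. Let $\Delta_i$ be the gap of the $i$th best arm and let $\Hl=\max_{2\le i\le d}i/\Delta_i^2$. The main theorem of Yang and Tan \cite[Theorem 2]{YT} bounds the error probability of their algorithm OD-LinBAI by
\begin{equation}\label{eq:YT}
\Big(\frac{4K}{d}+3\log_2d\Big)\exp\Big(-\frac{T-T_0}{32\,\Hl\lceil\log_2d\rceil}\Big),\qquad T_0=\Theta(\min\{K,d^2\}).
\end{equation}
They also show that the exponent has the optimal order for large $T$. This does not determine how many pulls are needed. Solving \eqref{eq:YT} for $T$ turns the prefactor into a cost of order $\Hl\log d\,(\log(K/d)+\log\log d)$, which dominates unless the target error probability is very small. In this paper we determine which parts of that cost are necessary, and we find the leading constant.

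\medskip
\noindent\textbf{Main contributions.}
\begin{enumerate}[label=(\roman*)]
\item We give an algorithm, \emph{Screen-and-Reject for Linear Best Arm Identification} (SR-LinBAI). It reduces the $K$ arms to a list of $d$ and then runs Successive Rejects. A stopping test divides the budget between the two stages without any knowledge of the instance.

\item We prove that, for any fixed $\varepsilon\in(0,1]$, its error probability is at most
\[
O_\varepsilon\big(K^{1/\log d}\log d\big)\exp\Big(-\frac{T}{(2+\varepsilon)\Hl(\log d+O_\varepsilon(1))}\Big)
\]
once $T$ exceeds a constant multiple of $d$. In the budget, the product $\log d\cdot\log(K/d)$ becomes $\log K$, the constant $32/\log2\approx46$ becomes $2+\varepsilon$ for large $d$, and $T_0$ becomes $O_\varepsilon(d)$. The full statement (Theorem~\ref{thm:upper}) is stronger: it discounts arms with large gaps and remains useful as $K\to\infty$.

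\item We prove a matching lower bound (Theorem~\ref{thm:lower}). The terms $\log K$, $\log d\cdot\log(1/\delta)$ and $\log d\cdot\log\log d$ are all necessary, each has coefficient $2\Hl$, and they add. Corollary~\ref{cor:minimax} records the resulting minimax budget.
\end{enumerate}

\noindent\textbf{Related work.}
Experimental design has long been used for best arm identification in linear bandits with fixed confidence \cite{SLM,Fiez}. With a fixed budget, Katz-Samuels et al.\ \cite{Peace} and Balagopalan et al.\ \cite{FC2FB} give guarantees that depend on the geometry of the arms and lose logarithmic factors. Maiti, Xu and Jamieson \cite{MXJ} study the minimax cost of finding an arm within a prescribed distance of the best. Reducing the arms to $O(d)$ candidates with one design is an idea from \cite{YT} that also appears in \cite{MXJ}. Checking a tentative answer with fresh samples is in the spirit of Karnin \cite{Karnin}.

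For independent arms, Wang, Tzeng and Proutiere \cite{WTP} sharpened the exponent of Successive Rejects. Khair and Komiyama \cite{KK} optimized its schedule and identified the optimal exponent, normalized by $\sum_{i\ge2}\Delta_i^{-2}$, as $(1+o(1))/(2\log K)$. The constant $2$ in the large-$T$ exponent for independent arms is therefore not new. These works, like the analysis of Sequential Halving in \cite{ZSSJ}, use the fact that many arms must beat the best arm at once. We use it too.

Our $\log\log d$ term is a form of the gap entropy of Chen, Li and Qiao \cite{CLQ}, whose conjecture was recently proved in \cite{AKL,YZZ}. From this line of work, which goes back to Farrell \cite{Farrell}, we borrow the idea of charging errors at different scales to nearly disjoint events. Those results hold up to constants and assume correctness on every instance, so they do not apply directly here. Our proof for the $\log K$ term adapts the soft-covering idea of information theory \cite{HV} to adaptive measurements. Codes have also served as arm sets in recent order-wise lower bounds on regret \cite{Quasi,Recovery}. Section~\ref{sec:compare} compares the guarantees in more detail.

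\section{Problem setup and preliminaries}

\noindent\textbf{Best arm identification in linear bandits.}
We use the model of \cite{YT}. The known arm vectors $a(1),\dots,a(K)$ span $\R^d$, where $d\ge2$. Pulling arm $A_t$ at time $t$ gives
\[
X_t=\ip{\theta^*}{a(A_t)}+\eta_t ,
\]
where $\theta^*\in\R^d$ is unknown and the $\eta_t$ are independent, centered and $1$-subgaussian. After at most $T$ pulls the agent outputs an arm $\iout$. Write $p(i)=\ip{\theta^*}{a(i)}$. For the analysis only, we label the arms so that $p(1)>p(2)\ge\dots\ge p(K)$, and we put $\Delta_i=p(1)-p(i)$. Logarithms are natural unless a base is shown.

\medskip
\noindent\textbf{Least squares estimators.}
For pulls $A_1,\dots,A_n$ with invertible $V=\sum_ta(A_t)a(A_t)^\top$, the least squares estimator is $\hat\theta=V^{-1}\sum_ta(A_t)X_t$.

\begin{proposition}[{\cite[Chapter 20]{LS} and \cite{HKZ}}]\label{prop:ols}
If the pulls are fixed in advance, then for all $a\in\R^d$ and $y\ge0$,
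\[
\Pr\big[\ip{\hat\theta-\theta^*}{a}>y\|a\|_{V^{-1}}\big]\le e^{-y^2/2},\qquad
\Pr\big[\|\hat\theta-\theta^*\|_V>\sqrt d+y\big]\le e^{-y^2/2}.
\]
\end{proposition}

Indeed, $\xi=V^{1/2}(\hat\theta-\theta^*)$ satisfies $\E e^{\ip w\xi}\le e^{\|w\|^2/2}$ for all $w$. This gives the first bound. For such vectors, \cite{HKZ} shows that $\Pr[\|\xi\|^2>d+2\sqrt{dt}+2t]\le e^{-t}$, and $t=y^2/2$ gives the second.

\medskip
\noindent\textbf{Exact designs.}
Rounding up a G-optimal design can cost order $d^2$ pulls. We use instead a known property of Fedorov's exchange method, whose short proof is recalled in Appendix~\ref{app:design}.

\begin{proposition}[cf.\ Madan et al.\ \cite{MSTX}]\label{prop:design}
For every integer $b\ge d$ and $\alpha\in(0,1]$, there is a sequence of $b$ arms, with repetitions allowed, whose matrix $V$ is invertible and satisfies
\[
\max_{i}\|a(i)\|_{V^{-1}}^2\le\frac{(1+\alpha)d}{b-d+1}.
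\]
\end{proposition}

\section{Algorithm}

Algorithm~\ref{alg} describes SR-LinBAI. Its only tuning constant is the slack $\varepsilon$. Ties are broken arbitrarily.

\begin{algorithm}[t]
\caption{Screen-and-Reject for Linear Best Arm Identification (SR-LinBAI)}\label{alg}
\textbf{Input:} budget $T$, arm vectors $a(1),\dots,a(K)\in\R^d$, slack $\varepsilon\in(0,1]$.
\begin{algorithmic}[1]
\State Set $q=\lceil30/\varepsilon\rceil$, $\alpha=1/q$, $b=\lfloor\alpha T\rfloor$ and $v=\lfloor\alpha b/d\rfloor$.
\State Find a design of $b$ pulls as in Proposition~\ref{prop:design}.
\For{$r=1$ to $q-2$} \Comment{screening stage}
\State Play the design once. Compute $\hat\theta_r$ by least squares from the $rb$ design pulls so far.
\State Let $\mathcal A_r$ consist of the $d$ arms with the largest estimates $\hat p_r(i)=\ip{\hat\theta_r}{a(i)}$.
\State Pull each arm of $\mathcal A_r$ a further $v$ times and average these $v$ rewards.\label{line:check}
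\State Let $Y_r^+$ and $Y_r^-$ be the largest and the smallest of the $d$ averages.
\State Leave the loop if the test \eqref{eq:test} is passed.
\EndFor
\State Let $\mathcal S$ be the last list $\mathcal A_r$, let $T'$ be the unused budget, and set $B=(T'-d)/(\log d+4q^3)$.
\For{$k=d$ down to $2$} \Comment{rejection stage}
\State Set $n_k=\lceil B/k\rceil$ if $k>2q^3$, and $n_k=\lceil2B\rceil$ otherwise.
\State Pull each arm of $\mathcal S$ until it has $n_k$ pulls in this stage.
\State Remove from $\mathcal S$ the arm with the smallest average reward in this stage.
\EndFor
\end{algorithmic}
\textbf{Output:} the remaining arm $\iout$ of $\mathcal S$.
\end{algorithm}

The screening stage replays one design and maintains a list $\mathcal A_r$ of the $d$ arms with the best estimates. After each replay it spends a few pulls measuring the listed arms directly. It stops as soon as
\begin{equation}\label{eq:test}
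\min_{i\in\mathcal A_r}\hat p_r(i)\le(1-\alpha)Y_r^++\alpha Y_r^- .
\end{equation}
The left side is the estimate that an arm needs in order to enter the list. Every list of $d$ arms contains an arm with gap at least $\Delta_d$, so the right side is at most about $p(1)-\alpha\Delta_d$. When the test is passed, the best arm is therefore on the list unless its own estimate is inaccurate. This argument needs no union bound over the $K$ arms.

The rejection stage is Successive Rejects \cite{ABM} on the list, with extra pulls for a constant number of finalists.

\begin{remark}
Screening may take about $2\Hl\log K$ pulls, which is an unknown fraction of $T$. Fixing that fraction in advance would lose a constant factor in our bound for at least one of the stages. The test \eqref{eq:test} is what makes the two costs add.
\end{remark}

\begin{remark}
Multiplying all rewards by a positive constant changes none of the decisions of SR-LinBAI. Like OD-LinBAI, it does not need to know the noise level.
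\end{remark}

\section{Main results}

\subsection{Upper bound}

The quantity $\Hl$ describes the top $d$ arms. The other arms enter our bound through
\[
\Ht=\max_{d\le i\le K}\frac{d\,\kappa_i}{\Delta_i^2},\qquad\text{where }\kappa_i=\min\{\log i,\;d/2\}.
\]
The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1]$, $q=\lceil30/\varepsilon\rceil$ and $C=37q^4$. For every linear bandit instance and every $T\ge4q^2d$, SR-LinBAI makes at most $T$ pulls and satisfies
\[
\Pr[\iout\ne1]\le e^{C}\log d\cdot\exp\left(-\frac{T/(2+\varepsilon)-\Ht}{\Hl\,(\log d+C)}\right).
\]
\end{theorem}

In particular, the error probability is at most $\delta$ whenever $T\ge4q^2d$ and
\begin{equation}\label{eq:budget}
T\ge(2+\varepsilon)\Big[\Ht+\Hl(\log d+C)\Big(\log\frac{\log d}{\delta}+C\Big)\Big].
\end{equation}
The cost $\Ht$ is paid once, and is multiplied by neither $\log d$ nor $\log(1/\delta)$. Since $d/\Delta_i^2\le\Hl$ for $i\ge d$,
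\begin{equation}\label{eq:tail}
\Ht\le\Hl\min\{\log K,\;d/2\}.
\end{equation}
This gives the bound stated in the introduction. We have not optimized $C$. It is large, so the gain in the leading constant is a statement about large $d$.

\subsection{Comparisons to other algorithms}\label{sec:compare}

\noindent\textbf{Comparisons to OD-LinBAI \cite{YT}.}
Fix $\varepsilon$ and let $\delta\le1/4$. The budget required by Theorem~\ref{thm:upper} is never more than a constant times the budget required by \eqref{eq:YT}, and it can be smaller by an unbounded factor. Table~\ref{tab} lists several regimes.

\begin{table}[t]
\centering
\caption{Budgets at which the two bounds fall to $\delta$, divided by $\Hl$, as $d\to\infty$. The additive terms, $\Theta(\min\{K,d^2\})$ and $\Theta(d)$ respectively, are omitted.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Regime & Bound \eqref{eq:YT} & Theorem~\ref{thm:upper} with \eqref{eq:tail}\\
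\midrule
$K=d^2$, $\delta$ fixed & $\Theta(\log^2d)$ & $\Theta(\log d\cdot\log\log d)$\\
$\log^2d\le\log K\le d$, $\delta$ fixed & $\Theta(\log K\cdot\log d)$ & $\Theta(\log K)$\\
$\log K\ge d$, $\delta$ fixed & $\Theta(\log K\cdot\log d)$ & $\Theta(d)$\\
$\log(1/\delta)\gg\log K$ & $\sim\frac{32}{\log 2}\log d\cdot\log\frac1\delta$ & $\sim(2+\varepsilon)\log d\cdot\log\frac1\delta$\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Comparisons to Peace \cite{Peace} and FC2FB \cite{FC2FB}.}
These guarantees adapt to the geometry of the arms and can be better than ours on favorable arm sets. We do not claim to dominate them instance by instance. They are, however, subject to Theorem~\ref{thm:lower} below. In the worst case over instances with given $K$, $d$ and $\Hl$, no algorithm improves on the order of our budget, or on its leading constant in the regime of Corollary~\ref{cor:minimax}(i).

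\medskip
\noindent\textbf{Comparisons to the algorithms of \cite{MXJ}.}
Given an accuracy $\Delta$, these find a $\Delta$-optimal arm with $O(d\Delta^{-2}(\min\{d,\log(2K/d)\}+\log(1/\delta)))$ pulls. To identify the best arm in this way one must supply some $\Delta<\Delta_2$, and $d/\Delta_2^2$ can be as large as $(d/2)\Hl$.

\medskip
\noindent\textbf{Comparisons to $H_1$-balanced Successive Rejects \cite{KK}.}
For $K$ independent arms, the finite-budget bound of \cite{KK} has the asymptotically optimal exponent for its normalization, with prefactor $2^{K-1}-1$. In the same case $K=d$, Theorem~\ref{thm:upper} has prefactor $O_\varepsilon(\log K)$. This is why it gives the optimal budget even when $\delta$ tends to zero slowly.

\subsection{Lower bound}

The next theorem is proved in Appendix~\ref{app:lower}. The algorithm in it may be randomized, and may depend on $H$, $\delta$ and the arm vectors.

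\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1]$ there are $c>0$ and $d_0$ such that, for all $K\ge d\ge d_0$, some family of $K$ arm vectors spanning $\R^d$ has the following property. Let $H>0$ and $0<\delta\le c$. Suppose that, under standard Gaussian noise, an algorithm with budget $T$ has error probability at most $\delta$ for every $\theta^*$ with $\Hl\le H$. Then
\[
T\ge(2-\varepsilon)\,H\Big(\min\{\log K,\;cd\}+\log d\cdot\log\frac{\log d}{\delta}\Big).
\]
\end{theorem}

The arm set has two orthogonal blocks. One consists of independent arms whose gaps are spread over about $\log d$ scales. The other is a random code. Separate lower bounds for the two blocks would give only the larger of the two terms. We obtain their sum from a single prior under which the algorithm must pay for both blocks. Under this prior, the component of $\theta^*$ in the code block is Gaussian, so no codeword is a good arm. Distinguishing this from a component aligned with an unknown codeword takes about $2H\log K$ pulls.

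Let $T^*(K,d,H,\delta)$ be the least budget with which some algorithm has error probability at most $\delta$ on all instances with $K$ arms, dimension $d$ and $\Hl\le H$. The two theorems determine $T^*$; see Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:minimax}
\begin{enumerate}[label=(\roman*)]
\item If $d\to\infty$, $\delta\to0$, $\log K=o(d)$ and $H\ge d$, then
\[
T^*=(2+o(1))\,H\Big(\log K+\log d\cdot\log\frac{\log d}{\delta}\Big).
\]
\item There is a universal $\delta_0>0$ such that, for all $K\ge d\ge2$, $H>0$ and $0<\delta\le\delta_0$,
\[
T^*=\Theta\Big(d+H\min\{\log K,d\}+H\log d\cdot\log\frac{\log d}{\delta}\Big)
\]
with universal implied constants.
\end{enumerate}
\end{corollary}

The condition $H\ge d$ only makes the additive $O(d)$ term negligible. It holds as soon as the class contains an instance with $\Delta_d\le1$. Since SR-LinBAI uses neither $H$ nor $\delta$, knowing them does not change the worst-case budget to first order.

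\section{Conclusions and Future Work}

The minimax budget for best arm identification in linear bandits is the sum of a screening cost $2H\log K$ and a selection cost $2H\log d\cdot\log((\log d)/\delta)$. One algorithm attains this sum, up to an arbitrarily small slack, by deciding from the data when screening is over.

We have determined only the order of the budget when $\log K$ is at least a constant multiple of $d$, when $\delta$ is a small fixed constant, or when $d$ is bounded. The exact constants in these regimes remain open. Our results are theoretical and we report no experiments. It would be useful to find a form of the test \eqref{eq:test} with small lower-order terms.

\appendix

\section{More discussions on exact designs}\label{app:design}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
We follow \cite{MSTX}. Start from any $b$ arm vectors $w_1,\dots,w_b$ that span $\R^d$. As long as replacing one of them by an arm vector multiplies $\det V$ by more than $1+\alpha d/b$, make the replacement. This terminates because there are finitely many designs. At termination, fix an arm vector $a$ and put $\tau=\|a\|^2_{V^{-1}}$. For each $j$, the matrix determinant lemma gives
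\[
\frac{\det(V-w_jw_j^\top+aa^\top)}{\det V}=\big(1-\|w_j\|^2_{V^{-1}}\big)(1+\tau)+(w_j^\top V^{-1}a)^2\le1+\frac{\alpha d}{b}.
\]
Summing over $j$ gives $(b-d)(1+\tau)+\tau\le b+\alpha d$, which is the claim.
\end{proof}

The design can be found with polynomially many arithmetic operations in $K$, $b$ and $1/\alpha$. A greedily chosen basis has at least $1/d!$ times the largest volume of a basis of arm vectors \cite{CM}. If the initial design contains it, then by the Cauchy--Binet formula $\det V$ can grow by a factor of at most $b^d(d!)^2$. Hence there are $O(\alpha^{-1}b\log b)$ replacements.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Throughout this appendix $H=\Hl$, $\alpha=1/q\le1/30$ and $T\ge4q^2d$. The last assumption gives
\begin{equation}\label{eq:round}
b\ge4qd,\qquad b\ge\frac{\alpha T}{1+\alpha},\qquad v\ge\frac{\alpha^2T}{d}-2\ge\frac{\alpha^2T}{2d}.
\end{equation}
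Lemma~\ref{lem:budget} checks the budget, Lemma~\ref{lem:screen} analyzes the screening stage, and Lemmas~\ref{lem:max} and~\ref{lem:reject} analyze the rejection stage.

\begin{lemma}\label{lem:budget}
We always have $T'>d$, and Algorithm~\ref{alg} makes at most $T$ pulls.
\end{lemma}

\begin{proof}
A screening phase takes $b+dv\le(1+\alpha)b$ pulls. All $q-2$ phases take at most $(1-2\alpha)(1+\alpha)T\le(1-\alpha)T$, so $T'\ge\alpha T>d$. In the rejection stage, an arm removed at a step $k>2q^3$ receives at most $B/k+1$ pulls. There are at most $2q^3$ other arms, and each receives at most $2B+1$ pulls. The total is at most $B(\log d+4q^3)+d=T'$.
\end{proof}

\begin{lemma}\label{lem:screen}
Put $\beta=(1+\alpha)^3/(1-2\alpha)^2$, and assume that $2\beta\Ht\le(1-2\alpha)T$. With probability at least $1-3qd\exp(-T/(36q^4H))$, the screening stage returns a list that contains arm $1$ and leaves
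\[
T'\ge(1-2\alpha)T-2\beta\Ht .
\]
\end{lemma}

\begin{proof}
Consider the run in which all $q-2$ phases are carried out regardless of the test. With the same noise sequence, it agrees with the real run until the latter leaves the loop. Its design pulls take place at deterministic times. By Proposition~\ref{prop:design} and $b\ge4qd$,
\[
\max_i\|a(i)\|^2_{(rV)^{-1}}\le\sigma_r^2:=\frac{(1+\alpha)^2d}{rb}\le\frac1v .
\]
Set
\[
s=\frac{\alpha\Delta_d}{3},\qquad r^*=\left\lceil\frac{2\beta\Ht}{(1+\alpha)b}\right\rceil .
\]
The assumption and \eqref{eq:round} give $1\le r^*\le q-2$. By the definition of $\Ht$,
\begin{equation}\label{eq:rstar}
\sigma_{r^*}\sqrt{2\kappa_i}\le(1-2\alpha)\Delta_i\qquad\text{for all }i\ge d.
\end{equation}
Consider the following three events.
\begin{enumerate}[label=(E\arabic*)]
\item For every $r$, $\hat p_r(1)\ge p(1)-s$.
\item Every average computed in Line~\ref{line:check} is within $s$ of the mean of its arm.
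\item For every $i\ge d$, $\hat p_{r^*}(i)\le p(i)+\sigma_{r^*}\sqrt{2\kappa_i}+s$.
\end{enumerate}
Let $\rho=e^{-vs^2/2}$. By Proposition~\ref{prop:ols}, (E1) fails with probability at most $(q-2)\rho$. The samples in Line~\ref{line:check} are drawn after $\mathcal A_r$ is chosen, so (E2) fails with probability at most $2d(q-2)\rho$.

For (E3), an index $i\le e^{d/2}$ violates its inequality with probability at most $\rho/i$, by the first part of Proposition~\ref{prop:ols}. These probabilities sum to at most $d\rho/2$. The inequalities for all $i>e^{d/2}$ follow by Cauchy--Schwarz from
\[
\|\hat\theta_{r^*}-\theta^*\|_{r^*V}\le\sqrt d+s/\sigma_{r^*},
\]
which fails with probability at most $\rho$. The total failure probability is at most $3qd\rho$. Moreover, by \eqref{eq:round},
\[
\frac{vs^2}{2}\ge\frac{\alpha^4T\Delta_d^2}{36d}\ge\frac{T}{36q^4H}.
\]
From now on assume (E1)--(E3).

\emph{A passed test is correct.} Suppose that \eqref{eq:test} holds in phase $r$. The list contains an arm of index at least $d$, so $Y_r^-\le p(1)-\Delta_d+s$. Also $Y_r^+\le p(1)+s$. Hence
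\[
\min_{i\in\mathcal A_r}\hat p_r(i)\le p(1)-\alpha\Delta_d+s=p(1)-2s<\hat p_r(1),
\]
which forces $1\in\mathcal A_r$.

\emph{The test is passed in phase $r^*$.} Let $j\ge d$ be the largest index in $\mathcal A_{r^*}$. By (E3), \eqref{eq:rstar} and $3s\le\alpha\Delta_j$,
\[
\min_{i\in\mathcal A_{r^*}}\hat p_{r^*}(i)\le\hat p_{r^*}(j)\le p(1)-2\alpha\Delta_j+s\le p(1)-\alpha\Delta_j-2s .
\]
This is smaller than $\hat p_{r^*}(1)$, so $1\in\mathcal A_{r^*}$ and $Y^+_{r^*}\ge p(1)-s$. The choice of $j$ gives $Y^-_{r^*}\ge p(1)-\Delta_j-s$. The right side of \eqref{eq:test} is thus at least $p(1)-\alpha\Delta_j-s$, and the test is passed.

The real run therefore ends its screening with a passed test, after at most $r^*(1+\alpha)b\le2\beta\Ht+2\alpha T$ pulls.
\end{proof}

In the next two lemmas, probabilities are conditional on the screening stage. Let $\zeta_{i,n}$ be the average noise in the first $n$ rejection-stage pulls of arm $i$, whenever these pulls are made.

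\begin{lemma}\label{lem:max}
Fix a set $J$ of arms, positive numbers $(y_i)_{i\in J}$ and $n_0>0$. The probability that every $i\in J$ has $\zeta_{i,n}\ge y_i$ for some $n\ge n_0$ is at most $\exp(-\frac{n_0}{2}\sum_{i\in J}y_i^2)$. The same holds with $-\zeta$ in place of $\zeta$.
\end{lemma}

\begin{proof}
Put $\lambda_t=y_{A_t}$ if $A_t\in J$ and this arm has not met its condition before time $t$. Otherwise put $\lambda_t=0$. The sequence is predictable, so $\exp\sum_t(\lambda_t\eta_t-\lambda_t^2/2)$ has expectation at most one. An arm $i$ that first meets its condition at its $n$th pull contributes at least $ny_i^2/2\ge n_0y_i^2/2$ to the sum. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:reject}
Suppose that the list contains arm $1$, and put $y=B/(2H)$. The rejection stage removes arm $1$ with probability at most $3q\,e^{3q^3}\log d\cdot e^{-(1-4\alpha)y}$.
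\end{lemma}

\begin{proof}
We may assume that $y\ge3q^3$, since otherwise the bound exceeds one. Relabel the listed arms $1,\dots,d$ in decreasing order of their means. For $i\ge2$, the gap of arm $i$ is at least $g_i:=\sqrt{i/H}$.

\emph{Steps $k\le2q^3$.} If arm $1$ is removed at such a step, then $\zeta_{i,n}-\zeta_{1,n}\ge g_i$ for some $i\ge2$, where $n=\lceil2B\rceil$. So either $\zeta_{1,n}\le-g_2/2$ or $\zeta_{i,n}\ge g_i/2$. By Lemma~\ref{lem:max}, the probability is at most $e^{-y}+\sum_{i\ge2}e^{-yi/2}\le3e^{-y}$.

\emph{Steps $k>2q^3$.} These are covered by the intervals $((1-\alpha)w,w]$, where $w=d(1-\alpha)^j>2q^3$ and $j\ge0$ is an integer. There are at most $q\log d$ such intervals. Fix one, and suppose that arm $1$ is removed at a step $k$ in it. Each active arm then has $n=n_k\ge B/w$ pulls. At least $\ell=\lceil\alpha w\rceil$ active arms have an index $i>(1-2\alpha)w$, and each of them satisfies $\zeta_{i,n}-\zeta_{1,n}\ge g_i$. Hence one of the following holds:
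\begin{enumerate}[label=(\alph*)]
\item $\zeta_{1,n}\le-(1-\alpha)\sqrt{(1-2\alpha)w/H}$;
\item at least $\ell$ arms $i>(1-2\alpha)w$ have $\zeta_{i,n}\ge\alpha g_i$.
\end{enumerate}
Apply Lemma~\ref{lem:max} with $n_0=B/w$, which covers all steps in the interval at once. The probability of (a) is at most $e^{-(1-\alpha)^2(1-2\alpha)y}\le e^{-(1-4\alpha)y}$. Summing over sets of $\ell$ arms, the probability of (b) is at most
\[
\frac1{\ell!}\Big(\sum_{i>(1-2\alpha)w}e^{-\alpha^2yi/w}\Big)^{\ell}
\le\Big(\frac e\ell\cdot\frac{w}{\alpha^2y}\,e^{-\alpha^2y/2}\Big)^{\ell}
\le\Big(\frac{e}{\alpha^3y}\Big)^{\ell}e^{-\alpha^3wy/2}\le e^{-y}.
\]
The first inequality uses $\ell!\ge(\ell/e)^\ell$ and bounds the sum by the integral from $w/2$ to infinity. The last uses $y\ge3q^3$ and $w>2q^3$.

The total is at most $(2q\log d+3)e^{-(1-4\alpha)y}\le3q\log d\cdot e^{-(1-4\alpha)y}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
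Lemma~\ref{lem:budget} gives the claim about the number of pulls. Put $R=T/(2+\varepsilon)-\Ht$. If $R<0$, the error bound exceeds one, so assume that $R\ge0$. Since $\alpha\le\varepsilon/30\le1/30$,
\[
\frac{2\beta}{1-3\alpha}\le\frac{2}{1-10\alpha}\le2+\varepsilon,\qquad(1-4\alpha)\beta\ge(1-4\alpha)(1+7\alpha)\ge1 .
\]
Thus $(1-3\alpha)T-2\beta\Ht\ge2\beta R\ge0$, and Lemma~\ref{lem:screen} applies. When its conclusion holds, $d\le\alpha T$ gives $T'-d\ge2\beta R$. By Lemma~\ref{lem:reject}, the conditional error probability is then at most
\[
3q\,e^{3q^3}\log d\cdot\exp\Big(-\frac{R}{H(\log d+4q^3)}\Big).
\]
Put $A=36q^4$. We have $\min\{1,x\}\le x^t$ for $x>0$ and $t\in[0,1]$. Taking $t=A/(\log d+A)$, the conclusion of Lemma~\ref{lem:screen} fails with probability at most
\[
\big(3qd\,e^{-T/(AH)}\big)^{t}\le3q\,e^{A}\exp\Big(-\frac{T}{H(\log d+A)}\Big).
\]
Since $R\le T$ and $\log d\ge1/2$, the two bounds sum to at most
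\[
9q\,e^A\log d\cdot\exp\Big(-\frac{R}{H(\log d+A)}\Big).
\]
Finally, $A\le C$ and $9qe^A\le e^C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix,
\[
\alpha=\frac{\varepsilon}{36},\qquad c=\frac{\alpha^2}{20},\qquad L=\log\frac{\log d}{\delta},\qquad g(u)=\sqrt{u/H}.
\]
Thus $\delta\le\alpha$ and $L\ge\log\log d$. We assume throughout that $d$ exceeds a threshold depending only on $\alpha$. The random seed of the algorithm is regarded as part of its history.

We use three standard facts \cite[Chapters 14--15]{LS}. First, changing the mean of one unit-variance Gaussian arm by $\Delta$ gives a divergence $\E[N]\Delta^2/2$ between the laws of the history, where $N$ counts the pulls of that arm and the expectation is under the first law. Second, $|P(E)-Q(E)|\le\sqrt{\KL(P\|Q)/2}$ for every event $E$. Third, by data processing, $\KL(P\|Q)\ge P(E)\log(1/Q(E))-\log2$.

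We begin with a code that resembles a Gaussian distribution on every set defined by a quadratic inequality. These sets include the level sets of every likelihood that an adaptive algorithm can produce. Let $\gamma=\mathcal N(0,I_n/n)$.

\begin{lemma}\label{lem:code}
Let $n$ be large in terms of $\alpha$, and let $n^{4/\alpha}\le M\le e^{\alpha^2n/10}$. There are vectors $x_1,\dots,x_M$ spanning $\R^n$ such that
\begin{enumerate}[label=(\roman*)]
\item $|\|x_j\|^2-1|\le\alpha$ for all $j$, and $|\ip{x_j}{x_k}|\le\alpha$ for all $j\ne k$;
\item every set $S=\{x:\pi(x)>0\}$, with $\pi$ a polynomial of degree at most two, satisfies
\[
\gamma_M(S):=\frac{|\{j:x_j\in S\}|}{M}\ge\frac{\gamma(S)}2-M^{\alpha-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $x_j$ independently from $\gamma$. They span $\R^n$ almost surely. By the chi-squared tail bound, each norm condition fails with probability at most $2e^{-n\alpha^2/8}$. Given $x_k$ with $\|x_k\|^2\le2$, the condition on $\ip{x_j}{x_k}$ fails with probability at most $2e^{-n\alpha^2/4}$. So (i) fails with probability at most $2Me^{-n\alpha^2/8}+2M^2e^{-n\alpha^2/4}=o(1)$.

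The polynomials in (ii) form a vector space of dimension $\binom{n+2}2\le n^2$. The sets therefore have VC dimension at most $n^2$, and their growth function satisfies $G(2M)\le(2M+1)^{n^2}$. The relative deviation inequality of Vapnik and Chervonenkis, in the form of \cite{AST}, states that
\[
\Pr\Big[\gamma(S)-\gamma_M(S)>t\sqrt{\gamma(S)}\ \text{ for some }S\Big]\le4\,G(2M)\,e^{-Mt^2/4}.
\]
Take $t^2=2M^{\alpha-1}$. Since $n^2\le M^{\alpha/2}$, the right side is at most $4\exp(M^{\alpha/2}\log(2M+1)-M^\alpha/2)=o(1)$. Outside this event, (ii) follows from $t\sqrt{\gamma(S)}\le\gamma(S)/2+t^2/2$.
\end{proof}

\noindent\textbf{The arms.}
Let $m=\lfloor\alpha d\rfloor$ and $n=d-m-1\ge(1-2\alpha)d$, and write $\R^d=\R^{m+1}\oplus\R^n$. The \emph{coordinate arms} are the basis vectors $e_0,\dots,e_m$ of the first summand. The \emph{code arms} $x_1,\dots,x_M$ lie in the second summand. They and a scalar $\lambda$ are chosen as follows.
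\begin{itemize}
\item If $K\ge d^{5/\alpha}$, take $M=\min\{K-m-1,\lfloor e^{\alpha^2n/10}\rfloor\}$, the vectors of Lemma~\ref{lem:code}, and $\lambda=\frac{1+\alpha}{1-2\alpha}\,g(d)$.
\item Otherwise take $M=n$, the standard basis of $\R^n$, and $\lambda=0$.
\end{itemize}
Any remaining arms are zero vectors. The arm vectors do not depend on $H$ or $\delta$.

\medskip
\noindent\textbf{The prior.}
Put $\mu=g(d)+\alpha\lambda$, $u_0=\log d$ and $u_1=u_0+(1+\alpha)m$. Draw $U_1,\dots,U_m$ uniformly from $[u_0,u_1]$ and $z$ from $\gamma$, all independently. Set
\[
\theta^*=\big(\mu,\;\mu-g(U_1),\dots,\mu-g(U_m)\big)\oplus\lambda z .
\]
Let $P$ and $\E$ refer to the run of the algorithm under this prior. Call a family of numbers \emph{sparse} if, for every integer $k\ge3$, at most $k-3$ of them are smaller than $k$. Call $z$ \emph{flat} if $\ip z{x_j}\le\alpha$ for all $j$. Write $U_{-i}$ for the family $U=(U_1,\dots,U_m)$ without $U_i$.

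\begin{lemma}\label{lem:valid}
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-\alpha$, $U$ is sparse and $z$ is flat.
\item Let $U_{-i}$ be sparse and $z$ flat. For every value of $U_i$ in $[u_0,u_1]$, the best arm is $e_0$ and $\Hl\le H$. If the mean of $e_i$ is changed to $\mu+g(2)$, the best arm is $e_i$ and again $\Hl\le H$.
\item Let $K\ge d^{5/\alpha}$, let $U$ be sparse, and let $z=x_j$. Then the best arm is $x_j$ and $\Hl\le H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) No $U_i$ is smaller than $k$ if $k\le u_0$. For $k>u_0$, the number of such $U_i$ is binomial with mean at most $k/(1+\alpha)$, while $k-3\ge(1+\alpha/2)k/(1+\alpha)$. By the Chernoff bound, $U$ fails to be sparse with probability at most $\sum_{k>u_0}e^{-\alpha^2k/24}=o(1)$. Also, $z$ fails to be flat with probability at most $Me^{-n\alpha^2/4}=o(1)$.

(ii) and (iii). The condition $\Hl\le H$ says that, for each integer $2\le k\le d$, at most $k-1$ arms have a gap smaller than $g(k)$. Here the best arm is counted, with gap zero.

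In (iii), the mean of $x_j$ is at least $(1-\alpha)\lambda=\mu+\alpha g(d)\ge\mu+g(2)$. In all cases, every other code arm and every zero arm has mean at most $\alpha\lambda=\mu-g(d)$, so it is never counted. An arm of mean $\mu-g(U_l)$ is counted only if $U_l<k$. For $k=2$, only the stated best arm is counted. For $k\ge3$, the sparse family contributes at most $k-3$ arms. The only other candidates are $e_0$ and $e_i$ in (ii), and $e_0$ and $x_j$ in (iii).
\end{proof}

Let $N_i$ be the number of pulls of $e_i$, and let $N_{\mathrm{code}}$ be the total number of pulls of code arms. The next two lemmas bound their expectations under the same law $P$.

\begin{lemma}\label{lem:coord}
We have $\sum_{i=1}^m\E[N_i]\ge2(1-11\alpha)HL\log d$.
\end{lemma}

\begin{proof}
Fix $i\ge1$. Let $Q_u$ be the joint law of $U_{-i}$, $z$ and the history when $U_i=u$. Let $Q_*$ be their joint law when $e_i$ has mean $\mu+g(2)$ instead. Put $Z_u=uN_i/(2H)$ and $\varphi(u)=\E_{Q_u}[Z_u]$. For $u\ge u_0$ we have $(g(u)+g(2))^2\le(1+\alpha)u/H$, so
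\begin{equation}\label{eq:kl}
\KL(Q_u\|Q_*)\le(1+\alpha)\varphi(u).
\end{equation}
Let $F$ be the event that $U_{-i}$ is sparse, $z$ is flat and the output is $e_0$. By Lemma~\ref{lem:valid},
\[
Q_u(F)\ge(1-\alpha)(1-\delta)\ge1-2\alpha,\qquad Q_*(F)\le\delta .
\]
Define $F_u=F\cap\{\alpha^2<Z_u\le L/\alpha\}$.

\emph{The event $F_u$ is likely under $Q_u$ if $\varphi(u)\le L$.} Halt the algorithm just before any pull that would make $Z_u$ exceed $\alpha^2$. The event $F\cap\{Z_u\le\alpha^2\}$ is determined by $U_{-i}$, $z$ and the halted run. The divergence between the two laws of these data is at most $(1+\alpha)\alpha^2$. Pinsker's inequality gives
\[
Q_u(F\cap\{Z_u\le\alpha^2\})\le\delta+\alpha\le2\alpha .
\]
If $\varphi(u)\le L$, Markov's inequality gives $Q_u(Z_u>L/\alpha)\le\alpha$, and hence $Q_u(F_u)\ge1-5\alpha$.

\emph{The event $F_u$ is unlikely under $Q_*$ for most $u$.} Let $\Lambda=\log(u_1/u_0)\ge(1-\alpha)\log d$, and let $\omega$ be the probability measure $du/(\Lambda u)$ on $[u_0,u_1]$. For each value of $N_i$, the set of $u$ with $\alpha^2<Z_u\le L/\alpha$ has $\omega$-measure at most $\log(L/\alpha^3)/\Lambda$. By Fubini's theorem,
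\[
\int Q_*(F_u)\,d\omega(u)\le\frac{\delta\log(L/\alpha^3)}{\Lambda}.
\]
So, for all $u$ outside a set of $\omega$-measure at most $\alpha$,
\[
Q_*(F_u)\le\frac{\delta\log(L/\alpha^3)}{\alpha\Lambda}\le\frac2\alpha\log(L/\alpha^3)\,e^{-L}\le e^{-(1-\alpha)L}.
\]
Here we used $\delta/\log d=e^{-L}$ and the fact that $L$ is large.

For each such $u$, either $\varphi(u)>L$, or \eqref{eq:kl} gives
\[
(1+\alpha)\varphi(u)\ge(1-5\alpha)(1-\alpha)L-\log2\ge(1-7\alpha)L .
\]
In both cases $\varphi(u)\ge(1-8\alpha)L$. Therefore
\[
\E[N_i]=\frac{1}{(1+\alpha)m}\int_{u_0}^{u_1}\frac{2H\varphi(u)}{u}\,du
\ge\frac{2H\Lambda(1-\alpha)(1-8\alpha)L}{(1+\alpha)m}
\ge\frac{2(1-11\alpha)HL\log d}{m}.
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:codepulls}
If $K\ge d^{5/\alpha}$, then $\E[N_{\mathrm{code}}]\ge2(1-17\alpha)H\log M$.
\end{lemma}

\begin{proof}
Let $h$ consist of $U$ and the whole history, and let $P^x$ be the law of $h$ when $z=x$. The likelihood of $h$ depends on $x$ only through
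\[
\ell_h(x)=\prod_{t:\,A_t\text{ is a code arm}}\exp\Big(-\tfrac12\big(X_t-\lambda\ip x{a(A_t)}\big)^2\Big).
\]
Put $f_h(x)=\ell_h(x)/\int\ell_h\,d\gamma$. As a function of $h$, this is the density of $P^x$ with respect to the law of $h$ under $P$. As a function of $x$, it is the posterior density of $z$ with respect to $\gamma$. The mutual information between $z$ and $h$ is $I=\E[\log f_h(z)]$. We bound it from both sides.

\emph{Lower bound on $I$.} For every $h$, the function $\log f_h$ is a polynomial of degree at most two. Put $\Gamma=M^{1-2\alpha}$ and apply Lemma~\ref{lem:code}(ii) to the level sets of $f_h$:
\begin{align}
\frac1M\sum_{j=1}^Mf_h(x_j)&\ge\int_0^\Gamma\gamma_M(f_h>t)\,dt
\ge\frac12\int\min\{f_h,\Gamma\}\,d\gamma-M^{-\alpha}\notag\\
&\ge\frac12P\big(f_h(z)\le\Gamma\mid h\big)-M^{-\alpha}.\label{eq:cover}
\end{align}
Let $W$ be the event that $U$ is sparse and the output is $e_0$. It is determined by $h$. Lemma~\ref{lem:valid} gives $P(W)\ge1-2\alpha$, and $P^{x_j}(W)\le\delta\le\alpha$ for all $j$. Integrating \eqref{eq:cover} over $W$ yields
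\[
\alpha\ge\frac1M\sum_{j=1}^MP^{x_j}(W)\ge\frac12P\big(W\cap\{f_h(z)\le\Gamma\}\big)-M^{-\alpha}.
\]
Since $M^{-\alpha}\le\alpha/2$, the probability on the right is at most $3\alpha$. Hence $P(f_h(z)>\Gamma)\ge1-5\alpha$. The negative part of $\log f_h(z)$ has expectation $\E\int_{\{f_h<1\}}f_h\log(1/f_h)\,d\gamma\le1/e$. It follows that
\[
I\ge(1-5\alpha)(1-2\alpha)\log M-1/e\ge(1-8\alpha)\log M .
\]

\emph{Upper bound on $I$.} The seed and $U$ are independent of $z$, and each action is a function of the past. By the chain rule, $I$ is the sum over $t$ of the information between $z$ and $X_t$ given the past. Given the past, $z$ is Gaussian with a covariance $\Sigma\preceq I_n/n$, since its precision matrix is $nI_n$ plus a positive semidefinite matrix. A pull of the code arm $x_j$ contributes
\[
\tfrac12\log\big(1+\lambda^2x_j^\top\Sigma x_j\big)\le\frac{(1+\alpha)\lambda^2}{2n},
\]
and any other pull contributes nothing. So $I\le(1+\alpha)\lambda^2\E[N_{\mathrm{code}}]/(2n)$.

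Combining the two bounds with the value of $\lambda$ and $n\ge(1-2\alpha)d$ gives
\[
\E[N_{\mathrm{code}}]\ge\frac{2(1-8\alpha)(1-2\alpha)^3}{(1+\alpha)^3}H\log M\ge2(1-17\alpha)H\log M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every run makes at most $T$ pulls, so $T\ge\E[N_{\mathrm{code}}]+\sum_{i=1}^m\E[N_i]$. Put $\kappa=\min\{\log K,cd\}$. If $K\ge d^{5/\alpha}$, then $\log M\ge\kappa-\log2\ge(1-\alpha)\kappa$. Lemmas~\ref{lem:coord} and~\ref{lem:codepulls} then give
\[
T\ge2(1-18\alpha)H(\kappa+L\log d)=(2-\varepsilon)H(\kappa+L\log d).
\]
If $K<d^{5/\alpha}$, then $\kappa\le(5/\alpha)\log d\le\alpha L\log d$, and Lemma~\ref{lem:coord} alone gives the same inequality.
\end{proof}

\section{Proof of Corollary~\ref{cor:minimax}}\label{app:cor}

Put $L=\log((\log d)/\delta)$. By \eqref{eq:budget} and \eqref{eq:tail}, for every $\varepsilon\in(0,1]$,
\begin{equation}\label{eq:final}
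T^*\le4q^2d+(2+\varepsilon)H\big[\min\{\log K,d/2\}+(\log d+C)(L+C)\big].
\end{equation}

(i) Fix $\varepsilon$. Both $\log d$ and $L$ tend to infinity, and $d\le H$. So the right side of \eqref{eq:final} is $(2+\varepsilon+o(1))H(\log K+L\log d)$. Eventually $d\ge d_0$, $\delta\le c$ and $\log K\le cd$, and then Theorem~\ref{thm:lower} gives $T^*\ge(2-\varepsilon)H(\log K+L\log d)$. Now let $\varepsilon\to0$.

(ii) Take $\varepsilon=1$ in both theorems and put $\delta_0=\min\{c,1/16\}$. Then $L\ge1$, and \eqref{eq:final} gives the upper bound. For $d\ge d_0$, Theorem~\ref{thm:lower} gives the two terms of the lower bound that involve $H$. For $d<d_0$, these terms are $O(H\log(1/\delta))$. It therefore remains to show that $T^*=\Omega(H\log(1/\delta))$ and $T^*=\Omega(d)$ for all $d\ge2$. Use the standard basis $e_1,\dots,e_d$, together with $K-d$ zero arms and Gaussian noise. As before, let $g(u)=\sqrt{u/H}$.

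The parameters $(g(d)+g(2),g(d),0,\dots,0)$ and $(g(d),g(d)+g(2),0,\dots,0)$ have different best arms, and both have $\Hl\le H$. The divergence between the two runs is at most $Tg(2)^2/2=T/H$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{LS} gives $2\delta\ge\frac12e^{-T/H}$. Hence $T\ge H\log(1/(4\delta))\ge\frac12H\log(1/\delta)$.

Finally, run the algorithm with $\theta^*=0$. At most $T+1$ arms are pulled or output. So some $e_j$ is neither pulled nor output with probability at least $1-(T+1)/d$. This event has the same probability under $\theta^*=g(d)e_j$, for which $e_j$ is best and $\Hl\le H$. Hence $T\ge(1-\delta)d-1\ge d/4$. \qed

\end{document}
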